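\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage{bm, amssymb, amsmath, amsthm}

\newcommand{\I}{\bm{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bO}{\mathcal{O}}
\newcommand{\Nd}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\sv}{\, | \,}
\newcommand{\eps}{\varepsilon}
\newcommand{\bg}{\bm{g}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bC}{\bm{C}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bS}{\bm{\Sigma}}
\newcommand{\bG}{\bm{\Gamma}}
\newcommand{\bT}{\bm{\Theta}}
\newcommand{\bOm}{\bm{\Omega}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\kl}[2]{D_{KL}(#1 \, \| \, #2)}
\DeclareMathOperator{\rank}{rank}
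\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\TC}{TC}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Near-optimal hierarchical conditioning for Gaussian processes, and the
limits of direct covariance compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Hierarchical approximations make Gaussian process (GP) models usable with large
datasets, but choosing their low-rank bases to minimize Kullback--Leibler (KL)
error is a nonconvex problem. This work studies how well it can be solved for an
arbitrary positive definite covariance matrix and a given hierarchy. We
construct an inverse Cholesky factor in fast multipole form by conditioning each
block on its near field and on $r$ linear combinations of its far field. For
every $k \le r$, its error is at most $(r+1)/(r+1-k)$ times that of the best
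factor of far-field rank $k$ with the same ordering, tree and near fields. This
ratio does not depend on the data size, the depth of the tree or the condition
number. We obtain the same ratio for positive definite hierarchically
semiseparable (HSS) matrices, and show that under the Unique Games Conjecture no
polynomial-time algorithm improves it on all HSS trees. In contrast, directly
compressing the covariance or precision matrix in the presence of a near field,
with ranks prescribed block by block, is NP-hard to approximate within a factor
$2^n$, even if the ranks may be multiplied by any constant. A randomized version
of the inverse Cholesky construction has ratio $1+3k/(r+1-k)$ and runs in
near-linear time on quasi-uniform designs, provided that exact products and
solves with local covariance matrices do.
\end{abstract}

\section{Introduction} \label{sec:intro}

Likelihood evaluation, simulation and joint prediction with a Gaussian process
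(GP) model all require working with a vector $\by \sim \Nd(\bm{0}, \bS)$ of $n$
noisy or noiseless process values. Factorizing $\bS$ costs $\bO(n^3)$ work, and
so in large problems it is replaced by a structured positive definite matrix
$\bG$. The statistical price of doing so is measured by the Kullback--Leibler
(KL) divergence
\begin{equation} \label{eq:kl}
  \D(\bG) = \kl{\Nd(\bm{0},\bS)}{\Nd(\bm{0},\bG)}
  = \tfrac12 \left[ \mathrm{tr}(\bG^{-1}\bS) - n - \log\det(\bG^{-1}\bS) \right].
\end{equation}
This is a \emph{relative} error, in which the smallest eigenvalues of $\bS$
matter as much as the largest.

Two kinds of structure are in wide use. Vecchia approximations
\cite{vecchia1988} condition each value on a few earlier ones. Given the
conditioning sets they minimize (\ref{eq:kl}) exactly
\cite{schafer2021,kaminetz2026}, but small sets suffice only under a screening
effect \cite{stein2011}, which measurement noise weakens. Hierarchical matrices
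instead give low rank to the interactions between clusters of points
\cite{ambikasaran2016,geoga2020}. In two or more dimensions, ranks generally
stay small only if each cluster keeps an uncompressed \emph{near field}, as in
the fast multipole method (FMM) \cite{greengard1987} and the solvers modeled on
it \cite{ambikasaran2014,minden2017}. The low-rank bases are usually found by
truncating blocks of $\bS$ in an absolute norm. At a fixed rank this gives no
control of (\ref{eq:kl}), and it can produce an indefinite matrix.

Arora and Geoga \cite{arora2026} recently connected the two approaches by
conditioning on a few dense linear combinations of data. For two blocks, they
observed that this amounts to compressing the inverse Cholesky factor, so that
definiteness holds at every rank. They proposed two extensions: combining linear
combinations with nearest neighbors, and building a hierarchical version, a kind
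of inverse square-root FMM, with sharp efficiency bounds. The obstacle is that
the choices made in different parts of a hierarchy interact. A combination that
is best for one block may occupy space that many other blocks could have used.

In this work, we give such a method and compare it with the best approximation
of the same form. No kernel, smoothness or design assumption is needed for the
error bounds. The hierarchy is taken as given, and there are three main
findings.

\begin{enumerate}
\item \emph{In the inverse square-root domain, near-optimal compression is
tractable with any nested near fields.} One pass down the tree, with $r$ linear
combinations per node, has error at most
\begin{equation} \label{eq:ratio}
  \frac{r+1}{r+1-k}
\end{equation}
times the best error at far-field rank $k \le r$ (Theorem \ref{thm:fmm}). Rank
$2k$ therefore gives a factor below $2$, and rank $k + \lceil k/\eps \rceil$
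gives $1+\eps$. With a slightly larger ratio, the pass needs $r$ times a
logarithmic number of local products and solves per node (Theorem
\ref{thm:fast}).

\item \emph{Without a near field, (\ref{eq:ratio}) is the threshold for
compressing the covariance matrix itself.} It is attained for positive definite
hierarchically semiseparable (HSS) matrices on every tree (Theorem
\ref{thm:hss}). Under the Unique Games Conjecture, improving it is NP-hard for
every $1 \le k \le r$, already on trees of depth one (Theorem \ref{thm:ugc}).

\item \emph{With a near field, direct compression is intractable.} If
block-dependent ranks are prescribed for the far blocks of $\bG$ or of
$\bG^{-1}$, then it is NP-hard to come within a factor $2^n$ of the best error,
even with twelve clusters and any constant multiple of the ranks (Theorem
\ref{thm:direct}).
\end{enumerate}
The first and third findings give a reason to compress in the inverse
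square-root domain that goes beyond definiteness. For the same partition into
near and far blocks, it replaces an inapproximable problem by one that can be
solved nearly optimally.

Several of the ingredients are borrowed. Summaries based on canonical
correlations go back to stochastic realization theory \cite{akaike1975} and were
used on trees by Irving and Willsky \cite{irving2001}. Related scalings underlie
positive definite HSS constructions \cite{xing2018}. Our basic step is the
solution of the Gaussian information bottleneck problem \cite{chechik2005}.
Shrinking a spectrum in order to compete with a smaller rank is the idea of the
Frequent Directions algorithm \cite{ghashami2016}, and ratios of the form
(\ref{eq:ratio}) appear there and in paging \cite{sleator1985}. A related
compression along a tree is used for tensor networks in \cite{cedillo2026}. We
claim no novelty for the shrinkage step or for the form of the ratio. The
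contributions here are the comparison inequalities in KL divergence for
branching hierarchies and near fields, and the two hardness theorems. The
closest published guarantee for hierarchical matrices that we know of is that of
Amsel et al.\ \cite{amsel2025}, who obtain rank-$k$ HSS approximations within a
factor $\bO(\log(n/k))$ of the best squared Frobenius error. That is an absolute
error, and it does not ensure definiteness. Bounds on the ranks that particular
kernels require, such as \cite{angleitner2021}, are complementary to ours.

Section \ref{sec:conditioning} describes the probabilistic mechanism and the two
efficiency bounds. Section \ref{sec:computation} gives the accelerated
construction, and Section \ref{sec:limits} the hardness results.

\section{Hierarchical conditioning on linear combinations}
\label{sec:conditioning}

Throughout, $\bS$ is any positive definite matrix, all Gaussian vectors have
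mean zero, and $p$ is the true law. We write $\by_B$ and $\bS[A,B]$ for
subvectors and submatrices, $V[\cdot \sv \cdot]$ for conditional covariance,
$I(\cdot\,;\cdot \sv \cdot)$ for conditional mutual information under $p$, and
$\norm{\cdot}$ for the Euclidean or spectral norm. Every internal node of a tree
has at least two children. Work is counted in exact arithmetic, with symmetric
eigendecompositions charged at cubic cost. All proofs are in the appendix.

\subsection{Probabilistic idea: conditioning on noisy summaries}
\label{sec:idea}

Suppose that an input $\bx$ is to be compressed in order to predict a target
$\bw$. Let $\bC_0 = V[\bw]$ and $\bC_1 = V[\bw \sv \bx] \succ 0$, and put
\begin{equation*}
  \bg = \bC_1^{-1/2} E[\bw \sv \bx],
  \qquad
  \bT = V[\bg] = \bC_1^{-1/2} \bC_0 \bC_1^{-1/2} - \I .
\end{equation*}
A \emph{summary} of $\bx$ is a vector $\bz = \bm{A}\bx + \bm{\zeta}$, where
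$\bm{\zeta}$ is new independent Gaussian noise, possibly zero. It satisfies
$V[\bw \sv \bz] = \bC_1^{1/2}(\I + V[\bg \sv \bz])\bC_1^{1/2}$. Let
$\phi(\theta) = \frac12\log(1+\theta)$, and let $\iota_1 \ge \iota_2 \ge \cdots$
be the values of $\phi$ at the eigenvalues of $V[\bg \sv \bz]$, padded with
zeros. The information lost by the summary, and the part of that loss outside
its $k$ largest components, are
\begin{equation*}
  \ell = I(\bw ; \bx \sv \bz) = \sum_{j \ge 1} \iota_j,
  \qquad
  \ell^{(k)} = \sum_{j > k} \iota_j .
\end{equation*}
The second quantity is a loss that no $k$ additional variables can repair.

\begin{proposition} \label{prop:tail}
If $\bu$ is jointly Gaussian with $(\bw,\bx,\bz)$ and $\rank V[\bu] \le k$, then
$I(\bw ; \bx \sv \bz, \bu) \ge \ell^{(k)}$.
\end{proposition}

We will take $\bu$ to be the statistic that a competing approximation uses at
the same node, and show that the competitor's error is at least the \emph{sum}
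of $\ell^{(k)}$ over all nodes. It then suffices to choose summaries for which
$\ell$ is close to $\ell^{(k)}$.

Let $(\theta_j, \bv_j)$ be the eigenpairs of $\bT$ in decreasing order, again
padding the eigenvalues with zeros. For $\beta \ge 0$, the \emph{soft summary}
at level $\delta = \phi(\beta)$ has one coordinate for each $\theta_j > \beta$,
\begin{equation} \label{eq:soft}
  z_j = \sqrt{1 - \beta/\theta_j}\; \theta_j^{-1/2} \bv_j^T \bg
        + \sqrt{\beta/\theta_j}\; \zeta_j,
\end{equation}
where the $\zeta_j$ are independent standard normals. The variables
$\theta_j^{-1/2}\bv_j^T\bg$ are themselves independent standard normals. Hence
$V[\bz] = \I$ and $\iota_j = \min(\phi(\theta_j), \delta)$, and so for every $k$,
\begin{equation} \label{eq:level}
  \delta \dim \bz \le \ell \le \ell^{(k)} + k \delta .
\end{equation}
The soft summary \emph{of rank $r$} takes $\beta = \theta_{r+1}$. It has at most
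$r$ coordinates and $\iota_1 = \dots = \iota_{r+1} = \delta$, so that for $k \le
r$,
\begin{equation} \label{eq:flat}
  (r+1-k)\,\delta \le \ell^{(k)},
  \qquad
  \ell \le \frac{r+1}{r+1-k}\, \ell^{(k)} .
\end{equation}
Adding noise is wasteful in a single step. In a hierarchy, it makes a
combination less informative each time it displaces another, so that it cannot
hold its place indefinitely.

\subsection{Efficiency analysis with a near field} \label{sec:fmm}

Fix an ordering of the variables, and let $B_0 = \{n_0+1, \dots, n\}$. For matrix
approximation we take $n_0 = 0$. For joint prediction, the first $n_0$ entries of
$\by$ are the data. Fix a tree with root $B_0$ in which each internal node is
split into consecutive intervals. The \emph{past} $P(B) = \{j : j < \min B\}$ of
each node is partitioned into a near field $N(B)$ and a far field $F(B)$. The
only requirement is that these be \emph{nested}, meaning that
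\begin{equation*}
  F(B') \subseteq F(B) \quad \text{when $B'$ is the parent of $B$}.
\end{equation*}
We call $L(B) = F(B) \setminus F(B')$ the \emph{interaction list}, and write $J(B)
= N(B) \cup L(B)$. At the root, all objects indexed by $B'$ are empty. The
standard example is a quadtree or octree in depth-first order, with $N(B)$ the
earlier points in boxes of the same size that touch $B$.

Any nondegenerate Gaussian law $q$ has precision matrix $\bW^T\bW$, with $\bW$
lower triangular. Define its \emph{far-field ranks} and its error by
\begin{equation*}
  k_B(q) = \rank \bW[B, F(B)],
  \qquad
  \D(q) = E\,\kl{p(\by_{B_0} \sv \by_{P(B_0)})}{q(\by_{B_0} \sv \by_{P(B_0)})} .
\end{equation*}
For $n_0 = 0$ the error is (\ref{eq:kl}). The rank $k_B(q)$ counts the linear
combinations of far data on which $q(\by_B \sv \by_{P(B)})$ depends. In FMM
terms, it is the length of the local expansion at $B$.

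Many approximations have small far-field ranks. A Vecchia approximation in the
given ordering whose conditioning sets avoid the far fields has $k_B = 0$.
Adding a positive semidefinite term of rank $m$ to a covariance matrix, as
inducing point methods do, raises each $k_B$ by at most $m$. Every covariance
matrix $\bG$ has $k_B \le \rank \bG[B,P(B)]$, which covers HSS matrices on the
same tree. Finally, if $\bW$ is a hierarchical matrix, then $k_B$ is at most the
total rank of the blocks that cover $B \times F(B)$.

\begin{algorithm}[ht!]
\caption{Hierarchical conditioning with a near field} \label{alg:fmm}
\begin{enumerate}
\item Visit parents before children. At node $B$, work conditionally on
$\by_{N(B)}$ and form a soft summary $\bz_B = \bm{A}_B \bx_B + \bm{\zeta}_B$ of
the input $\bx_B = (\bz_{B'}, \by_{L(B)})$ for the target $\by_B$. Terms in
(\ref{eq:soft}) that depend only on $\by_{N(B)}$ are dropped.
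\item Remove the noise by setting $\bs_B = \bm{A}_B (\bs_{B'}, \by_{L(B)})$.
\item Return $\hat q(\by_{B_0} \sv \by_{P(B_0)}) = \prod_{B \text{ leaf}}
p(\by_B \sv \by_{N(B)}, \bs_B)$.
\end{enumerate}
\end{algorithm}

Algorithm \ref{alg:fmm} is deterministic, since the noise enters only through its
covariance. It solves one eigenvalue problem of order at most $n$ at each node.
Its output is a product of nondegenerate conditional densities, and so is
positive definite at any rank.

\begin{theorem} \label{thm:fmm}
Let $\bS$ be positive definite, and fix an ordering, a tree and nested near
fields. Let $\delta_B$ be the level of the soft summary at $B$. The output of
Algorithm \ref{alg:fmm} satisfies $k_B(\hat q) \le \dim \bz_B$, and the following
hold.
\begin{enumerate}
\item[(a)] If the summaries have prescribed ranks $r_B$, then every $q$ with
$k_B(q) \le r_B$ for all $B$ satisfies
\begin{equation*}
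  \D(\hat q) \le \max_B \frac{r_B+1}{r_B+1-k_B(q)} \; \D(q)
  \qquad \text{and} \qquad
  \sum_B \bigl(r_B+1-k_B(q)\bigr)\delta_B \le \D(q).
\end{equation*}
\item[(b)] If the summaries have prescribed levels $\delta_B \ge 0$, then
\begin{equation*}
  \max\Bigl\{ \D(\hat q),\ \sum_B \delta_B \dim \bz_B \Bigr\}
  \le \inf_q \Bigl\{ \D(q) + \sum_B \delta_B\, k_B(q) \Bigr\},
\end{equation*}
where the infimum is over all nondegenerate Gaussian laws.
\end{enumerate}
\end{theorem}

The second inequality in (a) is a certificate: the levels computed during the
pass bound the error of every competitor from below. Part (b) chooses the ranks
automatically. Suppose that a linear combination at node $B$ costs $c_B$, and
that some approximation has error at most $\eps$ and cost $\sum_B c_B k_B \le
C$. Then the levels $\delta_B = \eps c_B / C$ give error at most $2\eps$ and cost
at most $2C$, without any knowledge of how that approximation distributes its
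ranks.

\subsection{Efficiency analysis for off-diagonal block compression}
\label{sec:hss}

Now fix any tree whose leaves partition $\{1,\dots,n\}$, with no ordering and no
near field. For a node $B$ other than the root, put $k_B(\bG) = \rank \bG[B,
B^c]$. The largest of these is the \emph{HSS rank} of $\bG$.

Here we compress from the leaves upward, keeping a list of \emph{active} vectors
that initially consists of the leaf vectors $\by_B$. Visit the non-root nodes,
children before parents. The input $\bx_B$ is $\by_B$ at a leaf, and otherwise
is the stack of the children's summaries. The target $\bw_B$ is the stack of all
other active vectors. Replace $\bx_B$ in the list by its soft summary $\bz_B$.

To define the approximation, run this process backward. Draw the summaries of
the root's children from their true joint law. Then, from parents to children,
draw each $\bx_B$ from $p(\bx_B \sv \bz_B)$ using fresh randomness. Let
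$\hat{\bG}$ be the covariance matrix of the resulting leaf vectors.

\begin{theorem} \label{thm:hss}
For every positive definite $\bS$ and every tree, $\hat{\bG}$ is positive
definite, agrees with $\bS$ on the diagonal blocks of the leaves, and has
$k_B(\hat{\bG}) \le \dim \bz_B$. Statements (a) and (b) of Theorem \ref{thm:fmm}
hold with $\hat{\bG}$ in place of $\hat q$, positive definite matrices $\bG$ in
place of $q$, and $B$ ranging over the non-root nodes. In particular, with
summaries of rank $r \ge k$,
\begin{equation*}
  \D(\hat{\bG}) \le \frac{r+1}{r+1-k}\,
  \inf\bigl\{ \D(\bG) : \bG \succ 0 \text{ has HSS rank at most } k \bigr\}.
\end{equation*}
\end{theorem}

The theorem fails if one simply keeps the $r$ leading canonical variables at each
step, even though this is the best choice for that step. Say that a group of at
least two variables is \emph{tied with strength $\lambda$} if it is independent
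of all other variables and has precision matrix $\I + \lambda \bm{1}\bm{1}^T$.
Breaking a tie, by making its variables independent, costs $\frac12\log\lambda +
\bO(1)$ as $\lambda \to \infty$. Take a tree of depth one with an even number $m$
of leaves of size $r+1$. Let $r$ ties of strength $3\lambda$ each have one
variable in every leaf, and tie the remaining variables in pairs with strength
$\lambda$. The noiseless rule keeps the $r$ stronger ties at every leaf and breaks
all $m/2$ pairs, whereas a matrix of HSS rank one can keep the pairs and break
only $r$ ties. The ratio of the two errors tends to $m/(2r)$, which is unbounded.

\section{Accelerated hierarchical conditioning} \label{sec:computation}

Algorithm \ref{alg:fmm} does not need full eigendecompositions, and at node $B$
it only uses covariances of $\bz_{B'}$, $\by_{J(B)}$ and $\by_B$. Like
\cite{arora2026}, we measure its cost in linear solves. Let $T$ be the sum, over
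all nodes, of the cost of one product and one solve with each of the principal
submatrices of $\bS$ indexed by $N(B)$, $J(B)$ and $J(B) \cup B$. Let $S = \sum_B
(r + |J(B)| + |B|)$.

In the notation of Section \ref{sec:idea}, the accelerated step is as follows.
Draw a standard Gaussian matrix $\bOm$ with $r+1$ columns, and for an integer $a
\ge 1$ form
\begin{equation} \label{eq:power}
  \bm{V} = (\bC_1^{-1}\bC_0 - \I)^a \bOm,
  \qquad
  \bm{t} = \bm{V}^T E[\bw \sv \bx],
  \qquad
  \hat{\bg} = E[\bg \sv \bm{t}].
\end{equation}
Then use (\ref{eq:soft}) at rank $r$, with $\hat{\bg}$ and $\hat{\bT} =
V[\hat{\bg}]$ in place of $\bg$ and $\bT$.

\begin{theorem} \label{thm:fast}
Let $1 \le r \le n$ and $0 < \eta < 1/2$, and let $\kappa$ be the condition number
of $\bS$. For a suitable $a = \bO(\log(n\kappa/\eta))$, Algorithm \ref{alg:fmm}
with the step (\ref{eq:power}) costs
\begin{equation*}
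  \bO\Bigl( a\,(rT + r^2 S) + \sum_{B \text{ leaf}} (r + |N(B)| + |B|)^3 \Bigr)
\end{equation*}
work and returns $\hat q$ with far-field ranks at most $r$. With probability at
least $1-\eta$, for every $k \le r$ and every $q$ with far-field ranks at most
$k$,
\begin{equation*}
  \D(\hat q) \le \Bigl(1 + \frac{3k}{r+1-k}\Bigr) \D(q).
\end{equation*}
\end{theorem}

Consider quasi-uniform points in a square or cube, with the standard near fields
and leaves of about $r$ points. Each index belongs to $\bO(1)$ of the sets $J(B)
\cup B$ on each level, so $S = \bO(n \log n)$. If products and solves of order $m$
cost $m$ times a power of $\log n$, then the construction costs $a n r^2$ times a
power of $\log n$. Afterward, evaluating $\hat q$ or sampling from it takes one
depth-first pass and $\bO(nr\log n)$ work. A solver for local systems thus yields
a likelihood and a sampler whose KL error is nearly the best that this format
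allows.

\section{Limits of covariance compression} \label{sec:limits}

The results of this section concern matrices with rational entries and the usual
Turing model.

\subsection{Sharpness of the ratio} \label{sec:ugc}

The ratio (\ref{eq:ratio}) was obtained from a particular rule for choosing
summaries. In the setting of Theorem \ref{thm:hss}, it turns out to be a limit
on all efficient algorithms.

\begin{theorem} \label{thm:ugc}
Assume the Unique Games Conjecture \cite{khot2002}, and fix integers $1 \le k \le
r$ and a number $1 \le \alpha < (r+1)/(r+1-k)$. Given $\bS \succ 0$, a tree of
depth one and $d > 0$, it is NP-hard to distinguish between the following cases:
\begin{enumerate}
\item[(i)] some $\bG \succ 0$ of HSS rank at most $k$ has $\D(\bG) \le d$;
\item[(ii)] every $\bG \succ 0$ of HSS rank at most $r$ has $\D(\bG) > \alpha d$.
\end{enumerate}
\end{theorem}

A proof of the conjecture has been announced \cite{openai2026}, but we keep it as
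a hypothesis. Our reduction uses one tie for each vertex of a hypergraph and one
leaf for each edge. A leaf that touches $r+1$ ties cannot keep them all, and so
the broken ties form a vertex cover. The main point is that arbitrary linear
combinations do essentially no better than selecting variables.

\subsection{Direct compression with a near field} \label{sec:direct}

One might hope to combine Theorems \ref{thm:fmm} and \ref{thm:hss}, and compress
only the far blocks of the covariance or precision matrix. This is the usual way
to use a hierarchical matrix in two or three dimensions. Unless P${}={}$NP, no
comparable guarantee is possible.

\begin{theorem} \label{thm:direct}
Fix $c \ge 1$. Let an $n \times n$ matrix $\bS \succ 0$ be given, together with a
partition of its indices into twelve sets $A_1, \dots, A_6, B_1, \dots, B_6$,
integers $k_1, \dots, k_6 \ge 0$ and $d > 0$. It is NP-hard to distinguish between
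the following cases:
\begin{enumerate}
\item[(i)] some $\bG \succ 0$ with $\rank \bG[A_t,B_t] \le k_t$ for all $t$ has
$\D(\bG) \le d$;
\item[(ii)] every $\bG \succ 0$ with $\rank \bG[A_t,B_t] \le c k_t$ for all $t$
has $\D(\bG) > 2^n d$.
\end{enumerate}
The same is true if the rank conditions are imposed on $\bG^{-1}$ instead.
\end{theorem}

Here $A_t$ and $B_t$ are far from each other, and all other pairs are near. The
usual admissibility condition, which compares the diameters of two clusters with
their distance, produces this pattern for twelve equally spaced radial segments
of suitable length in the plane. In the hard instances five of the six ranks are
zero. Theorem \ref{thm:fmm} permits zero ranks, and so if the same conditions are
placed on the inverse Cholesky factor, then doubling the ranks brings the error
within a factor $2$ of optimal.

\section{Discussion} \label{sec:discussion}

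We have shown that conditioning on near data and on a hierarchy of linear
combinations of far data is nearly optimal for every covariance matrix, provided
that the combinations are selected as though they were observed with noise. The
same idea determines, under the Unique Games Conjecture, the best approximation
ratio for positive definite HSS matrices on general trees. With a near field, the
corresponding guarantee for direct compression is NP-hard to achieve.

Several questions remain. The bounds are relative to a given ordering, tree and
near fields, and they do not say how to choose these or how small the optimal
error is for a given kernel. We do not know whether (\ref{eq:ratio}) can be
improved in the setting of Theorem \ref{thm:fmm}, or for HSS matrices of uniform
rank on binary trees. Nor do we know whether Theorem \ref{thm:direct} holds for
quadtrees with a single rank for all blocks. Finally, Theorem \ref{thm:fast}
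assumes exact local solves. We have not analyzed rounding errors or inexact
solvers, and we report no numerical experiments.

\appendix

\section{Proofs for Section \ref{sec:conditioning}}

\begin{proof}[Proof of Proposition \ref{prop:tail}]
Let the columns of $\bm{U}$ be an orthonormal basis for the null space of
$\mathrm{Cov}(\bu, \bC_1^{-1/2}\bw \sv \bz)$, which has codimension at most $k$.
Then $\bw' = \bm{U}^T\bC_1^{-1/2}\bw$ is independent of $\bu$ given $\bz$. By the
chain rule,
\begin{equation*}
  I(\bw;\bx \sv \bz,\bu) \ge I(\bw';\bx \sv \bz,\bu)
  = I(\bw';\bx,\bu \sv \bz) \ge I(\bw';\bx \sv \bz)
  = \tfrac12 \log\det\bigl(\I + \bm{U}^T V[\bg \sv \bz]\,\bm{U}\bigr).
\end{equation*}
By Cauchy interlacing, the last expression is at least $\ell^{(k)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fmm}]
If $B_1$ is a leaf contained in $B$, then $\bs_{B_1}$ depends on $\by_{F(B)}$ only
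through $\bs_B$, and $N(B_1)$ is disjoint from $F(B)$. Hence every row of
$\bW[B,F(B)]$ for $\hat q$ is a combination of the coefficient vectors of $\bs_B$,
and $k_B(\hat q) \le \dim \bz_B$.

Let $\ell_B$ and $\ell_B^{(k)}$ be the losses at $B$, computed conditionally on
$\by_{N(B)}$. We will show that for \emph{any} choice of summaries and any $q$,
\begin{equation} \label{eq:compare}
  \D(\hat q) \le \sum_B \ell_B
  \qquad \text{and} \qquad
  \sum_B \ell_B^{(k_B(q))} \le \D(q).
\end{equation}
Part (a) then follows by summing (\ref{eq:flat}) over the nodes, and part (b) by
summing (\ref{eq:level}).

For $\bv$ linear in $\by_{P(B)}$ and the noise variables, let $h(B \sv \bv) =
\frac12\log\det V[\by_B \sv \bv]$. This is finite, and it does not increase under
further conditioning. Put $h_0 = h(B_0 \sv \by_{P(B_0)})$. For a child $B$ of $B'$,
the set $J(B)$ is the union of $N(B')$ and the earlier children of $B'$. The chain
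rule therefore gives
\begin{equation} \label{eq:chain}
  h(B' \sv \bv, \by_{N(B')}) = \sum_{B \text{ child of } B'} h(B \sv \bv, \by_{J(B)}).
\end{equation}

For the first inequality in (\ref{eq:compare}), note that $\ell_B = h(B \sv \bz_B,
\by_{N(B)}) - h(B \sv \bz_{B'}, \by_{J(B)})$. By (\ref{eq:chain}) the sum over all
nodes telescopes, and
\begin{equation*}
  \sum_B \ell_B = \sum_{B \text{ leaf}} h(B \sv \bz_B, \by_{N(B)}) - h_0
  \ge \sum_{B \text{ leaf}} h(B \sv \bs_B, \by_{N(B)}) - h_0 = \D(\hat q).
\end{equation*}
The inequality holds because $\bz_B - \bs_B$ is independent of $\by$.

For the second, let $\bW$ be the factor of $q$ and put $\bu_B =
\bW[B,F(B)]\,\by_{F(B)}$. Its covariance has rank $k_B(q)$. Define
\begin{equation*}
  m_B = h(B \sv \bz_B, \bu_B, \by_{N(B)}) - h(B \sv \bz_{B'}, \bu_B, \by_{J(B)}).
\end{equation*}
Since $\bm{\zeta}_B$ is independent of $(\by, \bz_{B'})$, we have $m_B = I(\by_B ;
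\bx_B \sv \bz_B, \bu_B, \by_{N(B)})$. Proposition \ref{prop:tail}, applied
conditionally on $\by_{N(B)}$, gives $m_B \ge \ell_B^{(k_B(q))}$. Next,
\begin{equation*}
  \bu_B = \bW[B,F(B')]\,\by_{F(B')} + \bW[B,L(B)]\,\by_{L(B)},
\end{equation*}
and the first term is a subvector of $\bu_{B'}$. So $\bu_B$ is a function of
$(\bu_{B'}, \by_{J(B)})$, and (\ref{eq:chain}) implies
\begin{equation*}
  h(B' \sv \bz_{B'}, \bu_{B'}, \by_{N(B')})
  \le \sum_{B \text{ child of } B'} h(B \sv \bz_{B'}, \bu_B, \by_{J(B)}).
\end{equation*}
At the root, the subtracted term in $m_B$ equals $h_0$. Summing over the tree and
then dropping $\bz_B$ from the conditioning at the leaves, we obtain
\begin{equation*}
  \sum_B m_B \le \sum_{B \text{ leaf}} h(B \sv \bu_B, \by_{N(B)}) - h_0 .
\end{equation*}
Finally, $q(\by_B \sv \by_{P(B)})$ depends on the past only through $(\bu_B,
\by_{N(B)})$. Among conditional densities with this property, $p(\by_B \sv \bu_B,
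\by_{N(B)})$ has the largest expected logarithm under $p$. The right-hand side is
therefore at most $\D(q)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hss}]
If $(\bx,\bw)$ is nondegenerate and a summary of $\bx$ has $V[\bz] = \I$, then
$(\bz,\bw)$ is nondegenerate. So the active vectors stay jointly nondegenerate and
every step is defined. Let $\ell_B = I(\bx_B;\bw_B \sv \bz_B)$. We will use the
chain rule and the data processing inequality for KL divergence, both of which
also hold for degenerate Gaussian laws.

\emph{The output.} In the backward process, induction from the root shows that
each $\bx_B$ has its true marginal law, so the leaf blocks are exact. The leaves
inside and outside $B$ are independent given $\bz_B$, so $k_B(\hat{\bG}) \le \dim
\bz_B$. Let $\hat p$ be the law of the backward process. Since $\hat p(\bx_B \sv
\bz_B, \bw_B) = p(\bx_B \sv \bz_B)$,
\begin{align*}
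  \kl{p(\bx_B,\bw_B)}{\hat p(\bx_B,\bw_B)}
  &\le \kl{p(\bx_B,\bz_B,\bw_B)}{\hat p(\bx_B,\bz_B,\bw_B)} \\
  &= \kl{p(\bz_B,\bw_B)}{\hat p(\bz_B,\bw_B)} + \ell_B .
\end{align*}
The two laws agree after the last step. Hence $\D(\hat{\bG}) \le \sum_B \ell_B <
\infty$, and in particular $\hat{\bG} \succ 0$. It remains to prove the second
inequality in (\ref{eq:compare}) for every $\bG \succ 0$.

\emph{An identity for the total loss.} A \emph{scheme} $\bv$ is a run of the upward
process, in the same order, with arbitrary summaries $\bv_B$. Write $\bx_B^v$ and
$\bw_B^v$ for its inputs and targets, and $\Lambda(\bv) = \sum_B I(\bx_B^v ;
\bw_B^v \sv \bv_B)$. The total correlation $\TC$ of a list of vectors is the KL
divergence of their joint law from the product of their marginals. Stacking some
of the active vectors lowers the total correlation of the list by the total
correlation of the vectors that are stacked. Replacing $\bx_B^v$ by $\bv_B$ lowers
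it by $I(\bx_B^v;\bw_B^v) - I(\bv_B;\bw_B^v) = I(\bx_B^v ; \bw_B^v \sv \bv_B)$.
Stacking the children of the root at the end leaves zero. Thus
\begin{equation} \label{eq:tc}
  \Lambda(\bv) = \TC(\by_B : B \text{ leaf})
  - \sum_{B' \text{ internal}} \TC(\bv_B : B \text{ child of } B'),
\end{equation}
and all terms are finite. By data processing, enlarging the summaries in a scheme
cannot increase $\Lambda$.

\emph{The competitor's scheme.} Let $q = \Nd(\bm{0},\bG)$ and $\bu_B =
\bG^{-1}[B^c,B]\,\by_B$. By the block inversion formula, $V[\bu_B]$ has rank
$k_B(\bG)$. At an internal node, $\bu_B$ is a sum of subvectors of the children's
vectors, so $\bu$ is a scheme. Under $q$, the vectors $\by_B$ and $\by_{B^c}$ are
independent given $\bu_B$, and hence so are $\bx_B^u$ and $\bw_B^u$. As $\bu_B$ is a
function of $\bx_B^u$, the chain rule gives
\begin{align*}
  &\kl{p(\bx_B^u,\bw_B^u)}{q(\bx_B^u,\bw_B^u)} - \kl{p(\bu_B,\bw_B^u)}{q(\bu_B,\bw_B^u)} \\
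  &\qquad = E\,\kl{p(\bx_B^u \sv \bu_B,\bw_B^u)}{q(\bx_B^u \sv \bu_B)}
  \ge I(\bx_B^u ; \bw_B^u \sv \bu_B).
\end{align*}
Summing over the steps shows that $\Lambda(\bu) \le \D(\bG)$.

\emph{Running both schemes together.} The pairs $\bv_B = (\bz_B,\bu_B)$ form a
scheme, whose inputs and targets contain $\bx_B$ and $\bw_B$ as subvectors. By
Proposition \ref{prop:tail} and (\ref{eq:tc}),
\begin{equation*}
  \sum_B \ell_B^{(k_B(\bG))} \le \sum_B I(\bx_B;\bw_B \sv \bz_B,\bu_B)
  \le \Lambda(\bv) \le \Lambda(\bu) \le \D(\bG).
\end{equation*}
Statements (a) and (b) follow from (\ref{eq:flat}) and (\ref{eq:level}) as before.
\end{proof}

\section{Proof for Section \ref{sec:computation}}

\begin{proof}[Proof of Theorem \ref{thm:fast}]
The rank bound and (\ref{eq:compare}) hold for any summaries, and there are fewer
than $2n$ nodes. For accuracy it therefore suffices to show that at each node,
given the earlier sketches,
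\begin{equation} \label{eq:nearflat}
  \ell \le \Bigl(1 + \frac{3k}{r+1-k}\Bigr)\ell^{(k)} \quad \text{for all } k \le r
\end{equation}
with probability at least $1 - \eta/(2n)$.

Put $\bOm' = \bC_1^{1/2}\bOm$. Then $\bC_1^{1/2}\bm{V} = \bT^a\bOm'$, and so
$\hat{\bT} = \bT^{1/2}\bm{\Pi}\,\bT^{1/2}$, where $\bm{\Pi}$ is the orthogonal
projector onto the range of $\bT^{a+1/2}\bOm'$. If $\rank\bT \le r+1$, then
$\hat{\bg} = \bg$ almost surely and (\ref{eq:flat}) applies. Otherwise, write $\bOm'$
in the eigenbasis of $\bT$, with first $r+1$ rows $\bOm_1$ and remaining rows
$\bOm_2$, and set $M = 1 + \Vert\bOm_2\bOm_1^{-1}\Vert^2$. The deterministic bounds
for subspace iteration in \cite[Theorems 9.1 and 9.2]{halko2011} give
\begin{equation*}
  \Vert(\I-\bm{\Pi})\bT^{1/2}\Vert^{2(2a+1)}
  \le \Vert(\I-\bm{\Pi})\bT^{a+1/2}\Vert^2 \le M\,\theta_{r+2}^{2a+1},
\end{equation*}
so that $\Vert\bT - \hat{\bT}\Vert \le M^{1/(2a+1)}\theta_{r+2}$.

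The threshold $\beta$ is the $(r+1)$-st eigenvalue of $\hat{\bT}$, which is the
least Rayleigh quotient of $\bT$ on the range of $\bm{\Pi}$. For a unit vector
$\bm{\omega}$ in the range of $\bOm'$, put $\mu_j = \bm{\omega}^T\bT^j\bm{\omega}$.
The first $r+1$ coordinates of $\bm{\omega}$ in the eigenbasis have squared norm at
least $1/M$. By Jensen's inequality,
\begin{equation*}
  \mu_{2a+2}/\mu_{2a+1} \ge \mu_{2a+2}^{1/(2a+2)} \ge M^{-1/(2a+2)}\theta_{r+1},
\end{equation*}
and so $\beta \ge M^{-1/(2a+2)}\theta_{r+1}$. If $2^a \ge M$, it follows that
$\Vert\bT-\hat{\bT}\Vert \le 2\beta$. Now $\bg - \hat{\bg}$ is independent of
$(\hat{\bg},\bz)$, and hence
\begin{equation*}
  V[\bg \sv \bz] = (\bT - \hat{\bT}) + V[\hat{\bg} \sv \bz].
\end{equation*}
The first term is positive semidefinite, and the second is $\beta$ times a
projector of rank $r+1$. Thus $\iota_{r+1} \ge \phi(\beta)$ and $\iota_1 \le
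\phi(3\beta) \le 3\phi(\beta)$. This gives $\ell - \ell^{(k)} \le 3k\phi(\beta)$ and
$\ell^{(k)} \ge (r+1-k)\phi(\beta)$, which proves (\ref{eq:nearflat}).

It remains to bound $M$. Since $V[\by_B \sv \by_{P(B)}] \preceq \bC_1 \preceq
\bS[B,B]$, the condition number of $\bC_1$ is at most $\kappa$. Moreover $\bOm_1 =
\bm{H}\bm{Z}$, where $\bm{Z}$ is a standard Gaussian matrix of order $r+1$ and
$\bm{H}\bm{H}^T$ is the compression of $\bC_1$ to the leading eigenvectors of $\bT$.
So $M \le 1 + \kappa \Vert\bOm\Vert_F^2 \Vert\bm{Z}^{-1}\Vert_F^2$. Each row of
$\bm{Z}^{-1}$ has norm distributed as $1/|\xi|$ with $\xi$ standard normal. A union
bound and Markov's inequality show that $M \le \kappa\,(n/\eta)^{\bO(1)}$ with the
required probability.

For the cost, let $\bm{K}$ be the covariance matrix of $(\bz_{B'}, \by_{J(B)},
\by_B)$. It is nonsingular, because $\bz_{B'}$ is a nondegenerate linear function of
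$\by_{F(B')}$ and noise. It is a principal submatrix of $\bS$ bordered by at most
$r$ rows and columns. The border is supplied by the parent, since $J(B) \cup B
\subseteq N(B') \cup B'$. After $\bO(r)$ initial solves, a solve with $\bm{K}$, or
with its leading block for $(\bz_{B'},\by_{J(B)})$, takes $\bO(1)$ solves with a
submatrix of $\bS$ and $\bO(r(r+|J(B)|+|B|))$ further work. The matrices $\bC_0$ and
$\bC_1$ are Schur complements, so the same cost suffices to apply $\bC_0$, $\bC_1$
or $\bC_1^{-1}$.

With $\bm{\Delta} = \bC_0-\bC_1$, the nonzero eigenvalues of $\hat{\bT}$ and the
corresponding combinations of $\bm{t}$ are obtained from the pencil
$(\bm{V}^T\bm{\Delta}\bC_1^{-1}\bm{\Delta}\bm{V},\ \bm{V}^T\bm{\Delta}\bm{V})$ of order
$r+1$. No square root of $\bC_1$ is needed. Another $\bO(r)$ products and solves give
$\bm{A}_B$, the covariance matrices of $\bz_B$ and $\bs_B$, and their common
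cross-covariance with $\by_{N(B)\cup B}$. Dense factorizations at the leaves complete
the construction.
\end{proof}

\section{Proofs for Section \ref{sec:limits}}

\begin{proof}[Proof of Theorem \ref{thm:ugc}]
We use the following theorem of Bansal and Khot \cite{bansal2010}. Under the Unique
Games Conjecture, for every $f \ge 2$ and $\eps > 0$, it is NP-hard to distinguish
between two kinds of $f$-uniform hypergraph $(\mathcal{V},\mathcal{E})$. In the
first, there are disjoint sets $\mathcal{V}_1,\dots,\mathcal{V}_f$, each of size at
least $(1-\eps)|\mathcal{V}|/f$, such that no edge has two vertices in the same set.
In the second, every vertex cover has size at least $(1-\eps)|\mathcal{V}|$.

Take $f = r+1$, and list each edge twice so that no vertex has degree one. Introduce
a variable $y_{e,v}$ for each edge $e$ and vertex $v \in e$. The variables of each
edge form a leaf, and the variables of each vertex are tied with strength $\lambda =
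2^{m^2}$, where $m = n + |\mathcal{V}|$. Thus
\begin{equation*}
  \bS^{-1} = \I + \lambda \sum_v \bm{a}_v\bm{a}_v^T,
\end{equation*}
where $\bm{a}_v$ is the indicator vector of the variables of $v$. A variable whose
vertex has degree $j \ge 2$ has variance $1 - \lambda/(1+\lambda j) \in [1/2, 1]$, and
each block $\bS[e,e]$ is diagonal.

\emph{Upper bound.} For a hypergraph of the first kind, keep the ties of the vertices
in $\mathcal{V}_1 \cup \dots \cup \mathcal{V}_k$. Replace every other tie by independent
variables with the same variances. Each $\bG[e,e^c]$ then has at most $k$ nonzero
rows. Each broken tie costs at most $\frac12\log(1+\lambda n)$, and so
\begin{equation} \label{eq:yes}
  \D(\bG) \le \Bigl(1 - \frac{(1-\eps)k}{r+1}\Bigr)\frac{|\mathcal{V}|}{2}\log\lambda
  + \bO(m \log m).
\end{equation}

\emph{Lower bound.} Let $\bG \succ 0$ have HSS rank at most $r$, and let $\gamma$ be the
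size of a minimum vertex cover. Each leaf has $r+1$ variables, so there is a unit
vector $\bm{b}_e$ with $\bG^{-1}[e^c,e]\,\bm{b}_e = \bm{0}$. Put $\xi_e =
\bm{b}_e^T\by_e$, and let $\bs_e$ be the coordinates of $\by_e$ in an orthonormal basis
of $\bm{b}_e^{\perp}$. Under $q = \Nd(\bm{0},\bG)$ we have $q(\bm{\xi} \sv \bs) = \prod_e
q(\xi_e \sv \bs_e)$. Therefore
\begin{equation*}
  2\D(\bG) \ge \sum_e \log V[\xi_e \sv \bs_e] - \log\det V[\bm{\xi} \sv \bs]
  \ge -|\mathcal{E}|\log 2 + \log\det(\I + \lambda\bm{M}^T\bm{M}),
\end{equation*}
where the variances are taken under $p$. Here $\bm{M}$ is the $\mathcal{V} \times
\mathcal{E}$ matrix whose column $e$ is $\bm{b}_e$, placed in the rows of the vertices
of $e$.

We claim that $\sigma$, the $\gamma$-th largest singular value of $\bm{M}$, is at least
$1/(1+|\mathcal{V}|)$. Let $\bm{U}$ contain the leading $\gamma-1$ left singular
vectors, and choose a set $R$ of $\gamma-1$ rows that maximizes $|\det\bm{U}_R|$. By
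Cramer's rule, the entries of $\bm{U}\bm{U}_R^{-1}$ are at most one in absolute value,
so its norm is at most $|\mathcal{V}|$. Since $R$ is too small to be a vertex cover,
some edge avoids it. Write the column of that edge as $\bm{U}\bm{c} + \bm{\rho}$, with
$\norm{\bm{\rho}} \le \sigma$. The column vanishes on $R$, so $\bm{U}\bm{c} =
-\bm{U}\bm{U}_R^{-1}\bm{\rho}_R$. It has unit norm, so $1 \le (1+|\mathcal{V}|)\sigma$, as
claimed. Consequently,
\begin{equation} \label{eq:no}
  \D(\bG) \ge \frac{\gamma}{2}\log\lambda - \bO(m\log m).
\end{equation}

For a hypergraph of the second kind, $\gamma \ge (1-\eps)|\mathcal{V}|$. Since $m\log m =
o(\log\lambda)$, the ratio of the bounds (\ref{eq:no}) and (\ref{eq:yes}) exceeds
$\alpha$ by a fixed margin for small $\eps$ and all large instances. Take $d$ to be the
bound (\ref{eq:yes}), rounded up. The entries of $\bS$ have polynomial bit length, which
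completes the reduction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:direct}]
The idea that extreme weights can simulate free entries comes from weighted low-rank
approximation \cite{gillis2011}. We reduce from the following problem, which is NP-hard
for every constant $c$ \cite{bellare1993,abss1997}. Given an integer $k$ and the
incidence matrix $\bm{M} \in \{0,1\}^{m\times\nu}$ of $\nu$ subsets of an $m$-element
set, distinguish the case in which at most $k$ of the subsets partition the set from
the case in which no $ck$ of them cover it.

\emph{Construction.} Let $\bm{D} = \diag(1,\dots,\nu)$. For a matrix $\bX$ of order
$2\nu$ with blocks $\bX_{ij}$ of order $\nu$, consider the six expressions
\begin{gather*}
  \bX_{12}, \qquad \bX_{21}, \qquad
  \mat{\I & \I}\bX\mat{\I \\ -\I}, \qquad
  \mat{\bm{D} & \I}\bX\mat{\I \\ -\bm{D}}, \qquad
  \bm{M}\bX_{11}\bm{1} - \bm{1}, \qquad \bX_{11}.
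\end{gather*}
The $t$-th has the form $\bm{U}_t^T\bX\bm{V}_t - \bm{K}_t$, with $\bm{K}_5 = \bm{1}$ and all
other $\bm{K}_t$ zero. Index its rows by $A_t$ and its columns by $B_t$, so that $n =
10\nu+m+1$. Set $k_1 = \dots = k_5 = 0$ and $k_6 = k$. Let $\bm{U} = [\bm{U}_1 \cdots
\bm{U}_6]$ and $\bm{V} = [\bm{V}_1 \cdots \bm{V}_6]$, let $\bm{K}$ be block diagonal with
blocks $\bm{K}_t$, and define
\begin{equation*}
  \bS = \bS_0 + \eta\bS_1, \qquad
  \bS_0 = \mat{\bm{U}^T\bm{U} & \bm{0} \\ \bm{0} & \bm{V}^T\bm{V}}, \qquad
  \bS_1 = \mat{2n\I & -\bm{K} \\ -\bm{K}^T & 2n\I},
\end{equation*}
with $\eta = 2^{-4n}$ and $d = n\eta^2$. Then $n\I \preceq \bS_1 \preceq 3n\I$, and
$\norm{\bS}$ is polynomial in $n$.

\emph{If there is a partition.} Let $\bx$ be its indicator vector, let $\bX =
\diag(\bx,\bx)$, and put
\begin{equation*}
  \bG = \bS + \eta\mat{\bm{0} & \bm{U}^T\bX\bm{V} \\ \bm{V}^T\bX\bm{U} & \bm{0}}.
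\end{equation*}
The block $\bG[A_t,B_t]$ is $\eta$ times the $t$-th expression, and so has rank at most
$k_t$. Since $\norm{\bX} \le 1$, we have $-\eta\bS \preceq \bG-\bS \preceq \eta\bS$. The
eigenvalues $\mu_i$ of $\bS^{-1}\bG$ thus lie in $[1-\eta,1+\eta]$. The KL divergences in
the two directions sum to $\sum_i (\mu_i-1)^2/(2\mu_i) \le d$.

\emph{If there is no small cover.} Suppose that $\bG$ satisfies the relaxed rank
conditions, and that the KL divergence in either direction is at most $2^n d \le
\eta^{3/2}$. For large $n$ this forces $|\mu_i-1| \le 3\eta^{3/4}$ for all $i$. Hence
$\bm{\Delta} = \bG-\bS$ equals $\bS^{1/2}\bm{H}\bS^{1/2}$ with $\norm{\bm{H}} \le
3\eta^{3/4}$. Let $\bm{\Pi}$ be the orthogonal projector onto the range of $\bS_0$. Then
$\Vert(\I-\bm{\Pi})\bS^{1/2}\Vert^2 \le 3n\eta$, and so
\begin{equation*}
  \norm{\bm{\Delta} - \bm{\Pi}\bm{\Delta}\bm{\Pi}}
  \le 2\norm{(\I-\bm{\Pi})\bm{\Delta}} \le \eta\rho,
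  \qquad
  \rho = 6\sqrt{3n\norm{\bS}}\;2^{-n}.
\end{equation*}
The upper right block of $\bm{\Pi}\bm{\Delta}\bm{\Pi}$ equals $\eta\,\bm{U}^T\bX\bm{V}$ for
some $\bX$. For this $\bX$, the first five expressions have norm at most $\rho$, and
$\bX_{11}$ is within $\rho$ of a matrix of rank at most $ck$.

The first three expressions give $\norm{\bX_{11}-\bX_{22}} \le 3\rho$. The fourth then
gives $\norm{\bm{D}\bX_{11} - \bX_{11}\bm{D}} \le (\nu^2+3\nu+2)\rho$. The $(i,j)$ entry of
this commutator is $(i-j)(\bX_{11})_{ij}$, so the off-diagonal entries of $\bX_{11}$ are
$\bO(\nu^2\rho)$. Let $\bx$ be its diagonal. Then $\diag(\bx)$ is within $\bO(\nu^3\rho)$ of
a matrix of rank at most $ck$, and so all but at most $ck$ entries of $\bx$ are
$\bO(\nu^3\rho)$. Some element is not covered by the subsets corresponding to the
exceptional entries, and its entry in $\bm{M}\bX_{11}\bm{1}$ is therefore $\bO(\nu^4\rho)$.
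The fifth expression requires that entry to be at least $1-\rho$. As $\rho$ is
exponentially small in $n$, this is a contradiction for large $n$.

This proves the first statement. For the second, use $\bS^{-1}$ as the given covariance
matrix. Inverting both matrices reverses the direction of the KL divergence, and both
cases above were proved for either direction.
\end{proof}

\end{document}
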